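# Network Compression with Limited Storage: The Value of a Memorized Bit for Sources with Correlated Parameters

Claude

*Autonomous unpublished manuscript*

*Abstract*—A node that has forwarded a sequence from one server can use it to shorten the universal code for a second server whose unknown parameter is correlated with that of the first. Beirami and Fekri quantified this gain when the entire sequence is memorized. In this paper, we ask what remains of the gain when only $B$ bits are kept and shared by the encoder and the decoder. We consider memoryless sources with $d$ parameters, away from the boundary of the simplex. The second parameter is a small perturbation of the first along $r<d$ analytically varying directions, plus an isotropic term. For sequences of length $n$, our results are accurate to $O(\log\log n)$ bits. Until the gain saturates, a stored bit saves one transmitted bit if the directions are constant, but only $1-r/d$ bits if they vary generically. Under constant-rank assumptions, we find for every $r$ the storage required for the full gain and the value of the last stored bits. We also find the entire tradeoff for $r=1$ and $r=d-1$, and hence for $d\le3$. For $r=1$ the tradeoff is piecewise linear. Its slopes, such as $3/4$ and $6/7$, are determined by Lie brackets, and it is attained by quantizing with thickened sub-Riemannian balls.

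## I. INTRODUCTION

A universal code for a source with $d$ unknown parameters spends about $\frac d2\log n$ bits on learning them [4]. On short sequences such as network packets, this overhead is substantial. Memory-assisted compression reduces it by using traffic that has already crossed the network.

Beirami and Fekri [1] studied the case where the earlier traffic comes from a different server. Given the parameter $\theta$ of that server, the parameter $\phi$ of its mirror is Gaussian with mean $\theta$ and covariance $\Gamma(\theta)$. If the encoder and the decoder share $m$ symbols from the first server, their expression for the main term of the minimax redundancy is

$$\sup_\theta\ \frac12\log\left|\left(1+\frac nm\right)I_d+n\mathcal J(\theta)\right|,\qquad \mathcal J(\theta)=\Gamma(\theta)\mathcal I(\theta),\tag{1}$$

where $\mathcal I$ is the Fisher information matrix. As they point out, sharing the memory requires communication between the servers. It is therefore natural to ask how many bits must be shared, and what each of them is worth.

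In this paper, we show that the answer depends on a feature that (1) does not see, namely how the dominant eigenspace of $\Gamma(\theta)$ turns as $\theta$ varies. Suppose that $\Gamma$ has rank $r<d$ and $m\ge n$. Then (1) gives a gain of about $\frac{d-r}2\log n$ bits. For constant $\Gamma$, it suffices to store the $d-r$ coordinates that the servers have in common. For generic $\Gamma(\theta)$, we prove that the same gain requires about $\frac d2\log n$ stored bits, and that uniform quantization of all $d$ coordinates is optimal to first order at every budget. Between these cases lie tradeoffs with several slopes, which we determine for $r=1$ under a constant-rank assumption.

Section II describes the setup and earlier work, and Section III fixes the notation. Section IV states the results, Section V illustrates them, and Section VI concludes. The proofs are in the Appendix.

## II. PROBLEM SETUP AND RELATED WORK

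Server $S_1$ emits a sequence $y^m$, which passes through a memory node $M$. The node keeps a $B$-bit summary $W$ of it, and $W$ is also given to server $S_2$. Later, $S_2$ sends a sequence $x^n$ to $M$ using a strictly lossless prefix code that depends on $W$. With unlimited $B$, this is the DUCompME strategy of [1].

As an example, let $\Gamma(\theta)$ have rank one, so that $\phi$ lies on a line segment through $\theta$. A summary locates $\theta$ in a cell. It therefore locates $\phi$ in the union of the segments through that cell, and the gain is the logarithm of the inverse volume of this union. Good cells are those whose segments overlap heavily. A converse must exclude cells of every shape, including disconnected and fractal ones.

The papers [1]–[3] measure memory by the length $m$ of the memorized sequence. For a single source, bit budgets appear in two-part codes [4], in approximate sufficient statistics [5], and in a recent conjecture on prediction with finite storage [6]. Our problem is a minimax, one-shot relative of source coding with a helper [7] and of the information bottleneck [8]. The jointly Gaussian bottleneck was solved in [9]. It corresponds to constant $\Gamma$, which we include only as a benchmark. We know of no earlier solution for a covariance whose range varies with the parameter.

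The link between helper problems, images of sets and norm inequalities goes back to Ahlswede and Gács [10]. Our proofs adapt two groups of later methods.

- For general $r$, we use a Brascamp–Lieb subspace condition [11], [12]. We prove the required Gaussian optimality, a phenomenon due to Lieb [13], by the doubling argument of [14], [15]. We then linearize scale by scale, as is done for nonlinear Brascamp–Lieb inequalities [16]. Such inequalities are applied to Radon-like operators in [17].
- For $r=1$, we use Christ's method of refinements [18], as developed by Tao and Wright [19], Gressman [20] and Stovall [21], together with the balls of Nagel, Stein and Wainger [22]. Tao and Wright showed that Lie brackets govern averages along curves. The estimates in [19], [21] exclude endpoint exponents, and the endpoint theorem of [20] assumes nilpotency. We need, and prove, a finite-resolution estimate for analytic families with only a polylogarithmic loss.

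## III. NOTATIONS AND DEFINITIONS

The sources are memoryless on $d+1$ letters. We identify their parameters with points of the open simplex $\Delta\subset\mathbb R^d$, and write $\mu_\phi$ for the corresponding law. Logarithms are in base 2, $h$ denotes differential entropy, and $|\cdot|$ applied to a set denotes its volume.

Let $\Theta\subset\Delta$ be a closed cube and let $1\le r<d$. Let $V(\theta)$ be a $d\times r$ matrix of rank $r$ that is real-analytic near $\Theta$. Given $\theta\in\Theta$, the parameter of $S_2$ is

$$\phi=F_T(\theta)+\tau Z,\qquad F_t(\theta)\triangleq\theta+V(\theta)t.\tag{2}$$

Here $0\le\tau\le1$, and $T\in[-1,1]^r$ and $Z\in[-1,1]^d$ are independent with fixed bounded densities. Truncated Gaussians give the model of [1] with $\Gamma$ proportional to $VV^\top+\tau^2I_d$. Some truncation is unavoidable, since $\phi$ must lie in $\Delta$.

Throughout, we assume that the perturbation is small in the following sense. For $\theta\in\Theta$ and all $t,z$ in these cubes, $F_t(\theta)+\tau z$ lies in a fixed compact set $K\subset\Delta$, and $\|DF_t(\theta)-I_d\|\le\frac12$. The maps $F_t$ are then uniformly bi-Lipschitz on a slightly larger cube $\Theta'$.

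Given the parameters, $Y^m\sim\mu_\theta$ and $X^n\sim\mu_\phi$ are independent. A scheme consists of a function $W$ of $Y^m$ with at most $2^B$ values, and a prefix length function $l(\cdot|w)$ for each value $w$. The average minimax redundancy and the gain are

$$\bar R(B)\triangleq\inf_{W,\,l}\ \sup_{\theta\in\Theta}\mathbf E\left[l(X^n|W)-nH(\mu_\phi)\right],\qquad G(B)\triangleq\frac d2\log n-\bar R(B).$$

The quantities $n$, $m$ and $\tau$ enter our formulas for the gain only through the resolution

$$L\triangleq\max\left\{2,\left\lceil\log\min\{\sqrt n,\sqrt m,1/\tau\}\right\rceil\right\},\qquad\delta\triangleq2^{-L}.$$

Implied constants, and the positive constants $c$ and $C$, depend on $\Theta$, $K$, $V$ and the two densities. They do not depend on $n$, $m$, $\tau$ or $B$. In particular, $O(\log L)$ is at most $O(\log\log n)$.

Let $P(\theta)$ be the affine plane $\theta+\operatorname{range}V(\theta)$. Let $\Pi_\theta$ be the orthogonal projection onto $(\operatorname{range}V(\theta))^\perp$, and put

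$$A_{\theta,t}\triangleq\Pi_\theta DF_t(\theta),\qquad N_\theta\triangleq\bigcap_{t\in\mathbb R^r}\ker A_{\theta,t}.$$

The map $A_{\theta,t}$ gives the normal velocity of the plane at its point $F_t(\theta)$, so $N_\theta=\ker DP(\theta)$.

**Definition 1** *The model is regular if $k\triangleq d-\dim N_\theta$ is constant near $\Theta$. In this case, let*

$$\gamma(\theta)\triangleq\min_{0\ne E\subset N_\theta^\perp}\ \max_{t\in\mathbb R^r}\frac{\dim A_{\theta,t}E}{\dim E},\qquad\gamma\triangleq\max_{\theta\in\Theta}\gamma(\theta),$$

*where $E$ ranges over linear subspaces.*

Thus $k$ is the dimension of the family of planes. We have $d-r\le k\le d$ and $1/k\le\gamma\le(d-r)/k$.

**Definition 2** *Let $r=1$ and write $V=v$. Let $\mathcal D_j(\theta)$ be the span at $\theta$ of the iterated Lie brackets of length at most $j$ in the vector fields*

$$v,\ (Dv)v,\ \ldots,\ (Dv)^{d-1}v.$$

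*The model is equiregular if every $k_j\triangleq\dim\mathcal D_j(\theta)$ is constant near $\Theta$. In this case, let $k_0=0$ and $Q_j\triangleq\sum_{i\le j}i(k_i-k_{i-1})$.*

By analyticity, both conditions hold on every cube that avoids a certain closed, nowhere dense set.

## IV. MAIN RESULTS

### A. Correlation of Arbitrary Rank

The first theorem shows that the full gain $(d-r)L$ takes $kL$ stored bits, and that each of the last of these is worth $\gamma$ transmitted bits.

**Theorem 1** *Let the model be regular. If $B\ge kL$, then $G(B)=(d-r)L+O(1)$. If $0\le B\le kL$, then*

$$\frac{d-r}{k}B-O(1)\ \le\ G(B)\ \le\ (d-r)L-\gamma(kL-B)+O(\log L).\tag{3}$$

*If $(k-\frac12)L\le B\le kL$, then also $G(B)\ge(d-r)L-\gamma(kL-B)-O(1)$.*

Hence the tradeoff on $[0,kL]$ is a straight line to first order if and only if $\gamma=(d-r)/k$. This covers the following cases.

**Theorem 2** *For all $B\ge0$, we have*

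$$G(B)=(d-r)\min\{B/k,\,L\}+O(\log L)$$

*in each of the following cases.*

*(a) The range of $V$ is constant. Here $k=d-r$.*

*(b) The model is regular and $r=d-1$.*

*(c) For at least one $\theta\in\Theta$, the pair $(V(\theta),DV(\theta))$ lies outside a proper algebraic set that depends only on $d$ and $r$. Here $k=d$, and regularity is not required.*

### B. Correlation of Rank One

**Theorem 3** *Let $r=1$ and let the model be equiregular. For $0\le B\le dL$,*

$$G(B)=B-\lambda(B)+O(\log L),\qquad\lambda(B)\triangleq\max\left\{0,\ \max_{1\le j\le d}\frac{B-(d-k_j)L}{Q_j}\right\}.\tag{4}$$

In Theorems 2 and 3, our schemes attain the main term to within $O(1)$. The term $O(\log L)$ arises only in the converses.

## V. DISCUSSION ON THE RESULTS

In the examples, $v$ is multiplied by a small constant to meet the assumptions of Section III, and error terms are omitted.

### A. Example 1: One Spectrum and Four Tradeoffs

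For $d=3$ and $r=1$, Theorem 3 leaves exactly four possibilities.

| $v(\theta)$ | $(k_1,k_2)$ | $G(B)$ for $0\le B\le3L$ |
|---|---|---|
| $(1,0,0)$ | $(1,1)$ | $\min\{B,\ 2L\}$ |
| $(1,\theta_1,0)$ | $(2,2)$ | $\min\{B,\ (B+L)/2\}$ |
| $(1,\theta_1,\theta_1^2)$ | $(2,3)$ | $\min\{3B/4,\ (B+L)/2\}$ |
| $(1,\theta_1,\theta_2)$ | $(3,3)$ | $2B/3$ |

The space $\mathcal D_1$ is the smallest $Dv$-invariant space containing $v$, so it is unchanged when $v$ is multiplied by a positive function. We may therefore normalize $v^\top\mathcal Iv$ to the same constant in all four rows. With $\tau=0$, the matrix $\mathcal J(\theta)$ then has the same eigenvalues in all four models and at every $\theta$. Thus (1) cannot distinguish these models for any $n$ and $m$.

In the third row, for $B\le2L$, the cells of our scheme are approximately $\varepsilon\times\varepsilon\times\varepsilon^2$ boxes whose orientation turns with $\theta$. Naming a cell costs $4\log(1/\varepsilon)$ bits, and its segments fill a volume of order $\varepsilon^3$. This explains the slope $3/4$.

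More generally, $v=(1,\theta_1,\ldots,\theta_1^{d-1})$ has $k_j=j+1$ and $Q_j=1+j(j+1)/2$ for $j<d$. Its tradeoff has $d-1$ pieces. Read from the largest budget downward, their slopes are $\frac12,\frac34,\frac67,\frac{10}{11},\ldots$

### B. Example 2: A Noisy Mirror

Suppose that the mirror's law is the server's law passed through a channel with a random noise level. In row-vector notation, $\phi=\theta(I+T\Lambda)$, where $T\in[0,1]$ and $\Lambda$ is a small irreducible rate matrix. Let $\Lambda$ be diagonalizable with $s$ distinct nonzero eigenvalues. Assume that every $\theta\in\Theta$ has a nonzero component in each of their eigenspaces.

In coordinates centered at the stationary law, $v$ is an invertible linear map, and $\mathcal D_1(\theta)$ is the cyclic subspace generated by $\theta$. Nearby points of this subspace generate the same subspace. Hence $\mathcal D_1$ is integrable, $k_j=s$ for every $j$, and

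$$G(B)=\min\left\{B,\ \frac{(s-1)B+(d-s)L}{s}\right\},\qquad0\le B\le dL.$$

The value of a stored bit is therefore decided by the number of distinct eigenvalues of the channel. It equals one until saturation for the symmetric channel, and equals $1-1/d$ when $s=d$.

## VI. CONCLUSION

In this paper, we studied memory-assisted compression under a limit on the number of stored bits. We showed that the tradeoff depends on the variation of the covariance with the parameter, and not only on the spectrum of $\mathcal J$. We determined it for generic models of every rank and, under constant-rank assumptions, for all models with $r=1$ or $r=d-1$. We did not determine the constant terms or the general effect of singular points. The range $B<(k-\frac12)L$ also remains open when $2\le r\le d-2$ and $\gamma<(d-r)/k$.

## APPENDIX A: TWO REDUCTIONS

We use two standard facts. On $K$, we have $D(\mu_\phi\|\mu_{\phi'})=O(|\phi-\phi'|^2)$. The empirical distribution of $n$ symbols has mean squared error at most $1/n$. Note also that

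$$\delta\le\max\{n^{-1/2},m^{-1/2},\tau\}\le4\delta.$$

The *shadow* of a set $\mathcal C\subset\Theta$ is $\{F_t(\theta):\theta\in\mathcal C,\ t\in[-1,1]^r\}$.

**Lemma 1** *Suppose that $\Theta$ is covered by $O(2^B)$ cells, and that each shadow is covered by $O(2^b)$ balls of radius $O(\delta)$. Then $G(B)\ge dL-b-O(1)$.*

*Proof:* By merging cells in groups of bounded size, we may assume that there are at most $2^B$ of them. Let $\hat\theta$ be the projection onto $\Theta$ of the empirical distribution of $Y^m$, and let $W$ name a cell containing $\hat\theta$. Let $\mathcal Z_w$ be the set of centers of the balls for cell $w$. For $g$ in a maximal $n^{-1/2}$-separated subset of $K$, put

$$q_w(g)=c\,2^{-b}(\delta\sqrt n)^{-d}\sum_{z\in\mathcal Z_w}\left(1+|g-z|/\delta\right)^{-d-1}.$$

For small $c$, these weights sum to at most one. Use the Shannon code for the mixture $\sum_gq_W(g)\mu_g(x^n)$.

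Let $g$ be the net point nearest to $\phi$. Given $W$ and $\phi$, the redundancy is at most $\log(1/q_W(g))+O(1)$. The distance from $g$ to $\mathcal Z_W$ is $O(\delta+|\hat\theta-\theta|)$, which has mean $O(\delta)$. By Jensen's inequality, the redundancy is at most $b+d\log(\delta\sqrt n)+O(1)$. ∎

Write $[x]_\rho$ for the dyadic cube of side $\rho$ containing $x$, and $[x]=[x]_\delta$.

**Lemma 2** *Let $\theta$ be uniform on a fixed dyadic cube $U\subset\Theta$, and let $\psi=F_T(\theta)$. Then*

$$G(B)\le dL-\min_WH([\psi]\,|\,W)+O(1).$$

*Proof:* The redundancy of a scheme is at least $I(\phi;X^n|W)$. We distinguish which of $n^{-1/2}$, $\tau$ and $m^{-1/2}$ is largest.

In the first case, $H([\phi]|X^n)=O(1)$ and $|\phi-\psi|=O(\delta)$. Hence $I(\phi;X^n|W)\ge H([\psi]|W)-O(1)$. This suffices because $\frac d2\log n=dL+O(1)$.

In the other cases we use $h(\phi|X^n)\le-\frac d2\log n+O(1)$, which follows from the mean squared error. It remains to show that

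$$h(\phi|W)\ge H([\psi]|W)-dL-O(1).$$

If $\tau$ is largest, this follows from $h(\phi|W)=I(\phi;\psi|W)+h(\tau Z)$ and $H([\psi]|\phi)=O(1)$.

If $m^{-1/2}$ is largest, then $h(\phi|W)\ge h(\psi|W)=H([\psi]|W)+h(\psi|[\psi],W)$, and

$$
\begin{aligned}
h(\psi|[\psi],W)&\ge h(\psi|[\theta],T,Y^m)-H([\psi]\,|\,[\theta],T)\\
&\ge h(\theta|[\theta])-I(\theta;Y^m|[\theta])-O(1)\ \ge\ -dL-O(1).
\end{aligned}
$$

Here we used that $F_T$ is bi-Lipschitz and that $I(\theta;Y^m|[\theta])=O(m\delta^2)=O(1)$. ∎

In the setting of Lemma 2, $T$ is independent of $(\theta,W)$, and

$$H([\theta]|W)\ge dL-B-O(1).\tag{5}$$

Since $\psi$ and $T$ have bounded densities, we also have $H([\psi]|W)\ge dL-B-O(1)$ and $H([\psi]|W)\ge H([\psi]|\theta)\ge rL-O(1)$. Thus every model satisfies

$$G(B)\le\min\{B,(d-r)L\}+O(1).\tag{6}$$

In the remaining converses we may assume that $L$ exceeds a large constant, since otherwise (6) suffices.

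## APPENDIX B: PROOF OF THEOREM 1

### A. Achievability

By the constant rank theorem, $\Theta$ is covered by finitely many charts $\theta=\chi(p,q)$, with $p\in\mathbb R^k$, in which $P(\theta)$ depends only on $p$. Our cells restrict only $p$.

First, cut the range of $p$ into cubes of side $\varepsilon=2^{-B/k}\ge\delta$. Each shadow is bounded and lies within $O(\varepsilon)$ of an $r$-plane. It is therefore covered by $O(\delta^{-d}\varepsilon^{d-r})$ balls of radius $\delta$, and Lemma 1 gives the lower bound in (3). Together with (6) and the monotonicity of $G$, this also settles $B\ge kL$.

Now let $(k-\frac12)L\le B\le kL$. Cut the range of $p$ into cubes of side $\sqrt\delta$. For each cube that is needed, choose $\theta_0=\chi(p_0,q_0)\in\Theta$ with $p_0$ in the cube. Let $E$ attain $\gamma(\theta_0)$, and put

$$e=\dim E,\qquad\varepsilon=\delta\,2^{(kL-B)/e}\le\sqrt\delta.$$

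Cut the cube into boxes with $e$ sides of length $\varepsilon$ along $Dp(\theta_0)E$ and all other sides of length $\delta$. There are $O(2^B)$ boxes in total.

The shadow of a box consists of points $F_t(\chi(p,q_0))$ with $p$ in the box and $|t|\le C$. Divide the range of $t$ into $O(\delta^{-r/2})$ cubes of side $\sqrt\delta$. On the cube containing $t_0$, the map $(p,t)\mapsto F_t(\chi(p,q_0))$ agrees with its linearization at $(p_0,t_0)$ up to $O(\delta)$.

Up to a translation and an error $O(\delta)$, the image thus has a component of size $O(\sqrt\delta)$ in $\operatorname{range}V(\theta_0)$ and a component of size $O(\varepsilon)$ in $A_{\theta_0,t_0}E$. The latter space has dimension at most $\gamma e$. Hence the whole shadow is covered by

$$O\left(\delta^{-r}(\varepsilon/\delta)^{\gamma e}\right)=O\left(2^{rL+\gamma(kL-B)}\right)$$

balls of radius $O(\delta)$, and Lemma 1 applies.

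### B. Converse

The function $\gamma(\theta)$ takes finitely many values. Its sublevel sets are closed, because upper bounds on ranks are closed conditions and Grassmannians are compact. Hence $\gamma(\theta)=\gamma$ on some closed dyadic cube $U\subset\Theta$.

**Lemma 3** *Uniformly over $\theta_0\in U$ and over bounded random vectors $\xi\in N_{\theta_0}^\perp\cong\mathbb R^k$ independent of $T$,*

$$H([A_{\theta_0,T}\xi]_1\,|\,T)\ge\gamma H([\xi]_1)-O(1).$$

*Proof:* Write $A_t=A_{\theta_0,t}$, and let $\zeta$ be an independent standard Gaussian in the range of $\Pi_{\theta_0}$. For $\epsilon>0$, consider the functional

$$f(\xi)=\gamma h(\xi)-h(A_T\xi+\zeta\,|\,T)-\epsilon\,\mathbf E|\xi|^2$$

on laws with finite second moment. It suffices to prove $f\le C$ with $C$ independent of $\epsilon$. Indeed, we can then let $\epsilon\to0$ and take $\xi'$ uniform on the unit cube containing $\xi$. This vector satisfies $h(\xi')=H([\xi]_1)$ and $h(A_t\xi'+\zeta)\le H([A_t\xi]_1)+O(1)$.

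*Step 1: a Gaussian maximizes $f$.* The first term grows at most logarithmically in $\mathbf E|\xi|^2$, and the entropy in the second is at least $h(\zeta)$. So maximizing sequences have bounded second moments. On such sets of laws, $h$ is weakly upper semicontinuous, while mutual information and the second moment are lower semicontinuous. Thus $f$ is upper semicontinuous there and attains its maximum $f^*$, necessarily at a law of mean zero.

Let $\xi_1,\xi_2$ be independent copies of a maximizer. Put $\xi_\pm=(\xi_1\pm\xi_2)/\sqrt2$, and define $\zeta_\pm$ likewise. Then $2h(\xi_1)=h(\xi_+)+h(\xi_-|\xi_+)$, and for every $t$,

$$2h(A_t\xi_1+\zeta)\ge h(A_t\xi_++\zeta_+)+h(A_t\xi_-+\zeta_-\,|\,\xi_+).$$

The average of $f$ over the conditional laws of $\xi_-$ given $\xi_+$ is at most $f^*$. Therefore $2f^*\le f(\xi_+)+f^*$, so $\xi_+$ is also a maximizer. By iteration, the central limit theorem and semicontinuity, a Gaussian is a maximizer.

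*Step 2: the Gaussian bound.* Let its covariance $\Sigma$ have eigenvalues $\sigma_1\ge\dots\ge\sigma_k$ and orthonormal eigenvectors $e_i$. Call $J\subset\{1,\dots,k\}$ admissible if it contains at least $\gamma i$ of the first $i$ indices, for every $i$. Let $q_J(t)$ be the Gram determinant of $(A_te_i)_{i\in J}$, a polynomial of degree at most $2d$.

Select the vectors $A_te_i$ greedily for linear independence over the field of rational functions of $t$. By the definition of $\gamma$, this gives an admissible $J$ with $q_J\not\equiv0$. The set of all $(\theta_0,e_1,\dots,e_k)$ is compact. We can therefore always choose an admissible $J$ for which some coefficient of $q_J$ has modulus at least $c$. Since $T$ has a bounded density, the Remez inequality gives $\mathbf E\log q_J(T)\ge-C$.

Let $J'=\{i\in J:\sigma_i\ge1\}$. The vectors $A_Te_i$ are bounded, so $q_{J'}(T)\ge c\,q_J(T)$. By the Cauchy–Binet formula,

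$$\det(I+A_T\Sigma A_T^\top)\ge q_{J'}(T)\prod_{i\in J'}\sigma_i.$$

Admissibility and summation by parts now give

$$\mathbf E\log\det(I+A_T\Sigma A_T^\top)\ge\sum_{i\in J}\log^+\sigma_i-C\ge\gamma\sum_{i=1}^k\log^+\sigma_i-C.$$

Hence $f^*\le C$. ∎

Fix a value of $W$, so that $\theta$ has some law on $U$ and is independent of $T$. Let $\rho>\rho'\ge\rho^2$ be dyadic scales, and condition on $[\theta]_\rho$ and $[T]_\rho$. Fix $\theta_0\in U$ in the first cube, and let $t\in[-1,1]^r$ be any point of the second. Then

$$\psi=F_t(\theta_0)+DF_t(\theta_0)(\theta-\theta_0)+V(\theta_0)(T-t)+O(\rho^2).$$

Thus $[\psi]_{\rho'}$ determines $[A_{\theta_0,t}(\theta-\theta_0)]_{\rho'}$, which is a function of $\theta$, up to $O(1)$ possibilities. Together with $\theta$, it also determines $[T]_{\rho'}$ up to $O(1)$ possibilities. Under the conditioning, we obtain

$$H([\psi]_{\rho'})\ge H([A_{\theta_0,t}(\theta-\theta_0)]_{\rho'})+H([T]_{\rho'})-O(1).$$

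Average $t$ and its cube over the law of $T$. Apply Lemma 3 to the projection of $(\theta-\theta_0)/\rho'$ onto $N_{\theta_0}^\perp$. This projection discards at most $(d-k)\log(\rho/\rho')+O(1)$ bits. Finally, average over $[\theta]_\rho$. The two conditioning cubes determine $[\psi]_\rho$ up to $O(1)$ possibilities, so

$$H([\psi]_{\rho'}|[\psi]_\rho)\ge\gamma H([\theta]_{\rho'}|[\theta]_\rho)-\gamma(d-k)\log\frac\rho{\rho'}+H([T]_{\rho'}|[T]_\rho)-O(1).$$

We pass from scale $\frac12$ to scale $\delta$ in $O(\log L)$ such steps. Summing them and averaging over $W$ gives

$$H([\psi]|W)\ge rL+\gamma\big(H([\theta]|W)-(d-k)L\big)-O(\log L).$$

Lemma 2 and (5) yield the upper bound in (3). ∎

## APPENDIX C: PROOF OF THEOREM 2

In case (a), $A_{\theta,t}$ is a constant projection, so $k=d-r$ and $\gamma=1$. In case (b), the bounds $1/k\le\gamma\le(d-r)/k$ coincide. Both cases follow from Theorem 1.

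For (c), note that $\dim A_{\theta,t}E=\dim(\operatorname{range}V+DF_tE)-r$. This depends only on $(V,DV)$ at $\theta$, and it makes sense over $\mathbb C$. Call a pair $(V,DV)$ exceptional if $V$ has rank below $r$, or if some nonzero $E\subset\mathbb C^d$ satisfies

$$\dim A_tE<(1-r/d)\dim E\quad\text{for all }t.$$

These are Zariski-closed conditions, and Grassmannians are projective. So the exceptional pairs form an algebraic set.

To see that it is proper, we use the classical Schwarzenberger matrices. Let $V$ consist of the first $r$ coordinate vectors, and choose $DV$ so that

$$(A_tu)_i=u_{i+r}+\sum_{l=1}^rt_lu_{i+l-1},\qquad1\le i\le d-r.$$

If $x^r+\sum_lt_lx^{l-1}$ has distinct roots, then $\ker A_t$ is spanned by the vectors $(1,x,\dots,x^{d-1})$ at these roots. The roots may be prescribed freely, and this curve lies in no proper subspace. Choosing the roots one at a time, we can make $\dim(E+\ker A_t)=\min\{d,\dim E+r\}$. Then

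$$\dim A_tE=\min\{d-r,\dim E\}\ge(1-r/d)\dim E,$$

so this pair is not exceptional.

If some point of $\Theta$ is not exceptional, then $k=d$ and $\gamma=1-r/d$ on a subcube. Restricting $\Theta$ can only increase $G$, so Theorem 1 gives the converse. For achievability, cut all of $\Theta$ into cubes of side $\max\{2^{-B/d},\delta\}$ and apply Lemma 1 as in Appendix B. ∎

## APPENDIX D: PROOF OF THEOREM 3

Put $v_t=(I_d+tDv)^{-1}v$. For fixed $x$, the curve $t\mapsto F_t^{-1}(x)$ has velocity $-v_t$. The $t$-derivatives of $v_t$ at $0$ are nonzero multiples of $(Dv)^iv$. By analyticity, $v_t\in\mathcal D_1$, and the $t$-derivatives of $v_t$ of all orders, at any $t\in[-1,1]$, span $\mathcal D_1$.

By equiregularity and the Jacobi identity, $[\mathcal D_i,\mathcal D_j]\subset\mathcal D_{i+j}$, and $\mathcal D_j=\mathcal D_d$ for $j\ge d$. Define weights $w_i=j$ for $k_{j-1}<i\le k_j$, and $w_i=\infty$ for $i>k_d$.

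### A. Achievability

Let $\lambda=\lambda(B)\in[0,L]$, and define

$$\rho_i=\begin{cases}\max\{2^{-w_i\lambda},\delta\},&i\le k_d,\\ \max\{2^{-B/(d-k_d)},\delta\},&i>k_d.\end{cases}$$

Then $\rho_1=2^{-\lambda}$ and $\prod_i\rho_i=2^{-B}$. The second identity is immediate if $\lambda=0$. If $\lambda>0$, it follows from

$$\sum_i\min\{w_i\lambda,L\}=\min_j\{Q_j\lambda+(d-k_j)L\}=B.$$

Choose a smooth frame $u_1,\dots,u_d$ on $\Theta'$ whose first $k_j$ members span $\mathcal D_j$. Give $\Theta'$ the Riemannian metric in which the fields $\tilde u_i=\rho_iu_i$ are orthonormal. Since $\rho_i\rho_l\le\rho_q$ whenever $w_q\le w_i+w_l$, the brackets $[\tilde u_i,\tilde u_l]$ have uniformly bounded coefficients in the frame $(\tilde u_q)$.

We estimate the volumes of balls as in [19], [22]. Let $x(s,z)$ be the flow of $\sum_iz_i\tilde u_i$ for time $s$ from a point of $\Theta$, and write $\partial x/\partial z_l=\sum_iM_{il}(s)\tilde u_i(x)$. Differentiating in $s$ gives

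$$\sum_iM_{il}'\tilde u_i=\tilde u_l+\sum_{i,q}M_{il}z_q[\tilde u_i,\tilde u_q],\qquad M(0)=0.$$

By Grönwall's inequality, $M(1)=I_d+O(|z|)$. The map $z\mapsto x(1,z)$ is a diagonal contraction followed by the exponential map of the fixed frame $(u_i)$, so it is injective on a fixed small ball. On that ball it distorts lengths by a factor of at most two, and its Euclidean Jacobian is comparable to $2^{-B}$. Hence metric balls of any fixed small radius, centered in $\Theta$, have Euclidean volume comparable to $2^{-B}$.

Fix a small $s_0$. The balls of radius $s_0$ around a maximal $s_0$-separated subset of $\Theta$ give $O(2^B)$ cells. Fix one cell, and let $\mathcal O$ be the concentric ball of radius $2s_0$. Let $\mathcal S$ be the Euclidean $c\delta$-neighborhood of the shadow of the cell.

Take $x\in\mathcal S$ within $c\delta$ of $F_t(\theta)$, with $\theta$ in the cell. Since all $\rho_i\ge\delta$, the point $F_t^{-1}(x)$ is at metric distance $O(c)$ from $\theta$. The curve $s\mapsto F_s^{-1}(x)$ is tangent to $\mathcal D_1$, so its metric speed is $O(1/\rho_1)$. For small $c$, it follows that $x\in F_s(\mathcal O)$ for every $s\in[-1,1]$ with $|s-t|\le c\rho_1$. By Fubini's theorem,

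$$c\rho_1|\mathcal S|\le\int_{-1}^1|F_s(\mathcal O)|\,ds=O(2^{-B}).$$

The shadow is therefore covered by $O(\delta^{-d}2^{\lambda-B})$ balls of radius $\delta$. Lemma 1 gives $G(B)\ge B-\lambda-O(1)$.

### B. Converse

Fix $j$, and put $N=k_j+1$ and $Q=Q_j$. On the space of pairs $\omega=(\theta,t)$, consider the fields

$$\mathsf X=\partial_t,\qquad\mathsf Y=\partial_t-v_t(\theta)\cdot\nabla_\theta.$$

The flow of $\mathsf X$ preserves $\theta$, and the flow of $\mathsf Y$ preserves $F_t(\theta)$. For $a\in\mathbb R^N$, let $\Phi_\omega(a)$ be the point reached from $\omega$ by following $\mathsf X,\mathsf Y,\mathsf X,\dots$ for times $a_1,\dots,a_N$.

We use the following standard form of nilpotent approximation [23, Secs. 4–5].

**Fact 1** *Let analytic fields $u_1,\dots,u_{k_1}$ on a manifold be bracket generating at a point, with weights $w_i$ defined by the dimensions of their successive bracket spaces there. There are analytic coordinates $z$ centered at that point with the following property. In the rescaled coordinates $z_i/\varepsilon^{w_i}$, the fields $\varepsilon u_l$ converge as $\varepsilon\to0$, locally uniformly with all derivatives, to polynomial fields $\hat u_l$. These are bracket generating at $0$, and their $i$-th components depend only on coordinates of weight less than $w_i$.*

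**Lemma 4** *Let $\omega_0=(\theta_0,t_0)\in\Theta\times[-1,1]$. There are an analytic map $\kappa$ from a neighborhood of $\omega_0$ to $\mathbb R^N$ and a multi-index $\alpha$ such that*

$$\sum_{i\text{ even}}(\alpha_i+1)=Q,\qquad\partial_a^\alpha\det D_a(\kappa\circ\Phi_{\omega_0})(0)\ne0.$$

*Proof:* By the Frobenius theorem, both flows keep $\theta$ on the leaf of $\mathcal D_d$ through $\theta_0$. Apply Fact 1 on this leaf to a local analytic frame of $\mathcal D_1$. Extend the coordinates analytically off the leaf, and put $\kappa=(z_1,\dots,z_{k_j},t)$.

Write $v_t(\theta_0)=\sum_lc_l(t)u_l(\theta_0)$. When $z$ is rescaled and $t$ is not, $\varepsilon\mathsf Y$ converges to $\hat{\mathsf Y}=-\sum_lc_l(t)\hat u_l$. The field $\hat{\mathsf Y}$ and its repeated brackets with $\mathsf X$ are its $t$-derivatives, which span all the $\hat u_l$. Thus $\mathsf X$ and $\hat{\mathsf Y}$ are bracket generating near $(0,t_0)$. By the triangular form in Fact 1, they project under $\kappa$ to bracket-generating fields on $\mathbb R^N$.

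Following Krener [24], we claim that the first $i$ alternating flows of the projected fields define a map of rank $i$ at some arbitrarily small times, for each $i\le N$. This is clear for $i=1$. If it holds for $i<N$, the image contains an $i$-dimensional manifold to which the last field used is tangent. The other field cannot be everywhere tangent to it, since then all brackets would be. So the next flow raises the rank at some point, which proves the claim. In particular, the Jacobian $\hat J$ of the $N$-fold flow is not identically zero near $0$.

Let $J=\det D_a(\kappa\circ\Phi_{\omega_0})$. Convergence of the flows gives

$$\varepsilon^{\lfloor N/2\rfloor-Q}J(a_1,\varepsilon a_2,a_3,\varepsilon a_4,\dots)\to\hat J(a).$$

The Taylor series of $J$ therefore contains a monomial of degree $Q-\lfloor N/2\rfloor$ in the even-indexed variables. ∎

The next lemma is a variant of [20, Theorem 1] with polynomial dependence on the degree.

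**Lemma 5** *Let $S\subset\mathbb R$ be bounded with measure $s>0$, and let $p\ge1$. There is a subset of $S$ of measure at least $s/2$ on which*

$$|f^{(q)}(t)|\le(16p^3/s)^{q+1}\int_S|f|$$

*for every $q\ge0$ and every polynomial $f$ of degree at most $p$.*

*Proof:* Take an Auerbach basis $f_0,\dots,f_p$ for the norm $\int_S|f|$. Each $f_i$ has norm one, and the coefficients of any $f$ in this basis are bounded by its norm.

Discard the points of $S$ where $\sum_i|f_i|>4(p+1)/s$. Also discard those within $\eta=s/(8p(p+1))$ of a complex root of some $f_i$. Each step removes measure at most $s/4$. At the remaining points, factoring $f_i$ gives $|f_i^{(q)}|\le(p/\eta)^q|f_i|$. Summing over $i$ proves the bound. ∎

**Lemma 6** *There are a dyadic cube $U\subset\Theta$ and a finite partition of $[-1,1]$ into intervals $I$ with the following property for all large $L$. Let $\mathcal A\subset U$ be a union of dyadic $\delta$-cubes, let $\mathcal B$ be a bounded Borel set, and suppose that $\Omega=\{(\theta,t)\in\mathcal A\times I:F_t(\theta)\in\mathcal B\}$ has positive volume. Then*

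$$|\mathcal A|\ge L^{-C}\,\delta^{d-k_j}\left(\frac{|\Omega|}{|\mathcal A|}\right)^{C}\left(\frac{|\Omega|}{|\mathcal B|}\right)^{Q}.\tag{7}$$

*Proof:* Fix $\theta_0$ in the interior of $\Theta$, and apply Lemma 4 at every $t_0\in[-1,1]$. By continuity and compactness, we can choose $U$ and intervals of length at most one so that each $U\times I$ has a single pair $(\kappa,\alpha)$ with the following properties. The map $\kappa$ is Lipschitz there. For every $\omega\in U\times I$, the derivative in Lemma 4 has modulus at least $c$, and $\kappa\circ\Phi_\omega$ is holomorphic and uniformly bounded on the polydisc of radius $2|I|$.

Put $s_i=|\Omega|/|\mathcal A|$ for odd $i$, and $s_i=|\Omega|/|\mathcal B|$ for even $i$. We construct sets $\Omega=\Omega_N\supset\dots\supset\Omega_0$. For $\omega\in\Omega_i$, let $S_i(\omega)$ be the set of times at which the $i$-th flow from $\omega$ lies in $\Omega_i$. Let $\Omega_{i-1}$ consist of those $\omega\in\Omega_i$ for which

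$$\int_{S_i(\omega)}|f|\ge L^{-C}s_i^{\alpha_i+1}|f^{(\alpha_i)}(0)|\quad\text{for all polynomials }f\text{ of degree at most }NL.\tag{8}$$

This set is measurable, since it suffices to test polynomials with rational coefficients.

We claim that $|\Omega_{i-1}|\ge c|\Omega_i|$ for suitable constants. The field $\mathsf X$ is $\partial_t$ in the coordinates $(\theta,t)$, and $\mathsf Y$ is $\partial_t$ in the coordinates $(F_t(\theta),t)$. Volumes in the two systems are comparable. By Fubini's theorem, orbits that meet $\Omega_i$ in measure less than $c's_i$ contribute volume $O(c'|\Omega|)$. Inductively $|\Omega_i|\ge c|\Omega|$, so this is at most $|\Omega_i|/2$ for small $c'$. On each remaining orbit, Lemma 5 gives (8) for at least half of the points. This proves the claim.

Pick $\omega\in\Omega_0$. Let $\mathcal T$ be the set of $a$ for which the first $i$ flows lead from $\omega$ into $\Omega_i$, for every $i$. On $\mathcal T$ we have $|a_i|\le|I|$. Let $\Psi$ be the Taylor polynomial of $\kappa\circ\Phi_\omega$ of degree $L$. By Cauchy's estimates, it differs from $\kappa\circ\Phi_\omega$ by $O(\delta)$ on $\mathcal T$.

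The Jacobian of $\Psi$ has degree at most $NL$. For $L>|\alpha|$, its $\alpha$-th derivative at $0$ has modulus at least $c$. Applying (8) successively in $a_N,\dots,a_1$ gives

$$\int_{\mathcal T}|\det D\Psi|\ge L^{-C}\prod_{i=1}^Ns_i^{\alpha_i+1}.$$

By Bézout's theorem, a point has at most $L^N$ nondegenerate preimages under $\Psi$. By the area formula, the same lower bound holds for $|\Psi(\mathcal T)|$, with a larger $C$.

On the other hand, $\Psi(\mathcal T)$ lies within $O(\delta)$ of $\kappa(\mathcal A\times I)$. The set $\mathcal A\times I$ is covered by $O(|\mathcal A|\delta^{-d-1})$ cubes of side $\delta$. Hence

$$|\Psi(\mathcal T)|=O\left(|\mathcal A|\,\delta^{N-d-1}\right).$$

Since $N-1=k_j$, and $s_i\le1$ for odd $i$, the two bounds give (7). ∎

We now pass from sets to entropies. Use Lemma 2 with this cube $U$, and fix a value of $W$. Replace $\theta$ by a uniform point of its $\delta$-cube. This preserves $H([\theta])$ and changes $H([\psi])$ by $O(1)$. Let $f$ and $g$ be the resulting densities of $\theta$ and $\psi$, and put

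$$a=\lfloor\log f(\theta)\rfloor,\qquad b=\lfloor\log g(\psi)\rfloor.$$

Let $I$ be the interval containing $T$. Both densities are $O(\delta^{-d})$ and have bounded support, so $\mathbf E|a|+\mathbf E|b|=O(L)$. Consequently $H(a,b,I)=O(\log L)$.

Consider a value of $(a,b,I)$ with probability $\pi>0$, and let $\mathcal A$ and $\mathcal B$ be the corresponding level sets. Then

$$|\mathcal A|\le2^{-a},\qquad|\mathcal B|\le2^{-b},\qquad|\Omega|\ge c\pi2^{-a},$$

where the last bound uses the bounded density of $T$. Substituting in (7) and taking logarithms gives

$$Qb-(Q-1)a\le(d-k_j)L+C\log L+C\log(1/\pi).$$

Take expectations, using $\mathbf Ea=dL-H([\theta])+O(1)$ and $\mathbf Eb\ge dL-H([\psi])-O(1)$. Averaging over $W$, we obtain

$$dL-H([\psi]|W)\le\left(1-\frac1Q\right)\big(dL-H([\theta]|W)\big)+\frac{(d-k_j)L}{Q}+O(\log L).$$

By Lemma 2 and (5),

$$G(B)\le B-\frac{B-(d-k_j)L}{Q_j}+O(\log L).$$

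This holds for each $j\le d$. Together with (6), it proves (4). ∎
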